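# A Short Proof of the Utility Guarantee for Linear-time Rule Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule miners scale to large databases by scoring rules on sampled paths, so they need a guarantee that the sampled scores are accurate. Feldstein, Phillips and Tsamoura give such a guarantee for SPECTRUM. Their proof passes through four lemmas, a result on stratified sampling and two first-order approximations. Here, we prove the same theorem, for the same estimator and with the same explicit sample size, from one elementary lemma. Instead of computing the variance of each estimate, we bound how much a single path can contribute to it. The proof is self-contained and leaves no remainder term.

## 1 Introduction

**Motivation.** SPECTRUM [1] ranks logical rules by a *utility* that it estimates from $N$ paths of depth $D$ per node. Its main guarantee is the optimality theorem [1, Thm. 5.1, stated precisely in App. C.3]. This says that, under a Zipf law, $N=\mathcal O(MD\ln M/(\varepsilon^2|V|))$ gives relative error $\varepsilon$ for any theory built from the $M$ most frequent patterns. The runtime bound and the noise guarantee of SPECTRUM both use this theorem.

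**Limitations of the existing proof.** The proof in [1] treats counts, precision and recall separately. It computes multinomial covariances for paths with random starting nodes, and transfers the result to fixed starting nodes by a theorem on stratified sampling [3]. For recall, it also controls correlations between patterns of different lengths. Finally, it linearises a ratio and a product. The remainders are not bounded, although the denominator of the ratio can be tiny or zero, so the argument establishes the claim only to first order.

**Contributions.** We replace this argument by two steps:

1. *No single path matters much.* Each estimate is a sum of independent contributions, one per path, and a few lines of counting bound these contributions deterministically. This step alone recovers the first-order conclusion of [1], without covariances or stratification.
2. *One lemma for the whole utility.* If $X,Y,Z$ are sums of such contributions and have mean one, then $XZ/Y$ is close to one in mean square. This replaces both linearisations by an exact inequality.

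## 2 Related Work

**Guarantees for pattern mining.** The closest work is [1], which contains the only earlier proof we know of. We take from it the model, the estimators, the three sampling facts of Section 3, the bound $w\le\ln2$, the method of counting patterns, and the use of Minkowski's inequality to sum errors. The Zipf assumption comes from PRISM [2]. Weighting by inverse sampling probabilities goes back to Hansen and Hurwitz [4]. Han and Sethu [5] apply it to random walks and obtain high-probability bounds for ratios of motif counts.

**Moments of ratios.** Splitting the error of a ratio with Hölder's inequality is a known technique; see Doukhan and Lang [6] and, for self-normalised importance sampling, [7, 8]. Our lemma applies it to three sums with non-identically distributed terms and gives an explicit constant. Bounding an exponential by its chord is the device of Hoeffding [9], and bounding a variance through $x^2\le bx$ on $[0,b]$ is folklore. We do not invoke any result from these papers.

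## 3 Preliminaries

We work in the sampling model of [1, App. C.3]. App. B discusses two conventions that are implicit there.

**Paths.** A database consists of unary and binary facts over a set $\mathcal P$ of predicates. Its constants form the node set $V$, and $d_{\max}$ is the largest number of binary facts at a node. A *path* takes up to $D$ steps from its starting node. Each step follows a uniformly chosen unused binary fact at the current node, if there is one. The path records these facts in order, and deterministically inserts at most one unary fact at each visit to a node. It thus records at most $L=2D+1$ facts. We run $N$ paths from each node, all independently, giving $T=N|V|$ paths.

**Patterns.** A *pattern* $\varphi$ of length $l$ is a sequence of $l$ atoms, listed along a path from an initial variable. A *ground pattern* $\theta$ of $\varphi$ is a copy of $\varphi$ in the data, and $c(\varphi)$ is the number of copies. A path *traverses* $\theta$ if it begins with $\theta$.

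Let $\lambda(\theta)$ be the probability that a path from a uniformly random node traverses $\theta$. Let $h(\theta)$ be the number of the $T$ paths that traverse $\theta$. Summing over starting nodes gives
$$\mathbb E\,h(\theta)=T\lambda(\theta). \tag{1}$$
As in [1], the estimators presuppose that $\lambda(\theta)>0$ for the ground patterns they count.

**Sampling facts.** Put $K=d_{\max}^D$. We use three facts, all of which are also used in [1].

- **(F1)** *For some $\mu$, all ground patterns satisfy $\mu/K\le\lambda(\theta)\le\mu$.* Take $\mu=1/|V|$, the probability of the correct start. After the start come at most $D$ choices, each among at most $d_{\max}$ facts.
- **(F2)** *Once one atom of a pattern is grounded, there are at most $K$ ways to ground the rest.* Working outwards from that atom, each binary atom has at most $d_{\max}$ groundings and each unary atom at most one.
- **(F3)** *A path traverses at most one ground pattern of each length,* since it has at most one prefix of that length.

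**Assumption.** The *frequency* $q(\varphi)$ is the sum of $\lambda(\theta)$ over the ground patterns of $\varphi$. Let $\mathbf G_l$ be the set of patterns of length $l$. Put $H_l=\sum_{k=1}^{|\mathbf G_l|}1/k$ and $H=\max_{l\le L}H_l$.

- **(A1)** The $k$-th most frequent pattern of length $l$ has frequency $1/(kH_l)$.

## 4 Rule Utility

A rule $\rho$ has a *body pattern* $\psi_\rho$ and a *rule pattern* $\varphi_\rho$, which consists of the body and the head. A *theory* $\mathcal R$ is a set of rules, and $\mathcal R_\alpha$ denotes its rules with head $\alpha$.

Each ground rule pattern $\theta$ of $\mathcal R_\alpha$ *entails* the fact $f_\theta$ that grounds its head. Let $m(f)$ be the number of these ground patterns that entail $f$, and put $w(\theta)=\ln(1+m(f_\theta))/m(f_\theta)$.

**Definition 4.1 (Utility [1]).** The *recall* of $\mathcal R_\alpha$ and the *utility* of $\mathcal R$ are
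$$R_\alpha=\sum_f\ln(1+m(f))=\sum_\theta w(\theta),\qquad U(\mathcal R)=\sum_\alpha\sum_{\rho\in\mathcal R_\alpha}a_\rho\,\frac{c(\varphi_\rho)}{c(\psi_\rho)}\,R_\alpha .$$

Here $a_\rho>0$ collects the symmetry factor, the Bayesian prior and the complexity factor. These are computed exactly, and their values play no role below.

**Definition 4.2 (Estimates [1]).** The estimate $\hat U(\mathcal R)$ is obtained by replacing $c(\varphi)$ and $R_\alpha$ with
$$\hat c(\varphi)=\sum_\theta\frac{h(\theta)}{T\lambda(\theta)},\qquad \hat R_\alpha=\sum_\theta\frac{h(\theta)\,w(\theta)}{T\lambda(\theta)} .$$
The sums run over the ground patterns of $\varphi$ and the ground rule patterns of $\mathcal R_\alpha$, respectively.

Both $\hat c(\varphi)$ and $\hat R_\alpha$ are unbiased by (1). The case $\hat c(\psi_\rho)=0$ is left undefined in [1]; we set $x/0=0$ throughout.

Write $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. An estimate $\hat U$ of $U>0$ is *$\varepsilon$-uncertain* if $\|\hat U-U\|_2\le\varepsilon U$. As $\varepsilon$ is a fractional error, we take $0<\varepsilon\le1$.

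## 5 Theoretical Properties

**Optimality.** The following theorem is proved in App. A.

**Theorem 5.1 (Optimality [1]).** *Assume (A1), and suppose that each body and rule pattern of the theory $\mathcal R$ is among the $M$ most frequent patterns of its length. Then $\hat U(\mathcal R)$ is $\varepsilon$-uncertain whenever*
$$N\ \ge\ \frac{9L\,d_{\max}^{2D}\,MH}{\varepsilon^2|V|}. \tag{2}$$
*If $M\ge2|\mathcal P|$, the right-hand side is $\mathcal O\big(MD\ln M/(\varepsilon^2|V|)\big)$.*

*Remark 5.2 (Scope).* As in [1], the implied constant depends on $D$ and $d_{\max}$, the paths are independent, and the weights $\lambda$ and $w$ are treated as known.

## References

[1] J. Feldstein, D. Phillips and E. Tsamoura. Linear-time rule mining under formal guarantees. arXiv:2409.16238.

[2] J. Feldstein, D. Phillips and E. Tsamoura. Principled and efficient motif finding for structure learning of lifted graphical models. In *AAAI*, 2023.

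[3] W. G. Cochran. *Sampling Techniques*. Wiley, 3rd edition, 1977.

[4] M. H. Hansen and W. N. Hurwitz. On the theory of sampling from finite populations. *Annals of Mathematical Statistics*, 14:333–362, 1943.

[5] G. Han and H. Sethu. Waddling random walk: Fast and accurate mining of motif statistics in large graphs. arXiv:1605.09776, 2016.

[6] P. Doukhan and G. Lang. Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15(4):1259–1286, 2009.

[7] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.

[8] G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

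## Appendix A. Proof of the Optimality Theorem

We first prove the lemma, and then check its hypotheses for each rule.

### A.1 Sums of Small Contributions

**Lemma A.1 (Ratio uncertainty).** *Let $0<\varepsilon\le1$ and $0<\beta\le b=\varepsilon^2/54$. Let $(X_t,Y_t,Z_t)$, $t=1,\dots,T$, be independent random triples with*
$$0\le X_t\le b,\qquad Y_t\in\{0\}\cup[\beta^2,\beta],\qquad 0\le Z_t\le\varepsilon^2/9 .$$
*If $X=\sum_tX_t$, $Y=\sum_tY_t$ and $Z=\sum_tZ_t$ each have mean one, then $\|XZ/Y-1\|_2\le\varepsilon$.*

*Intuition.* A sum of small nonnegative terms has small variance. The denominator is exponentially unlikely to be small, and when it is nonzero it is at worst polynomially small.

*Proof.* If $Y>0$, then $XZ/Y-1=(Z-1)+(X-Y)Z/Y$. By the triangle and Cauchy–Schwarz inequalities,
$$\|XZ/Y-1\|_2\le\|Z-1\|_2+\|X-Y\|_4\,\|Z/Y\|_4+\sqrt{\Pr[Y=0]}. \tag{3}$$

*The small terms.* First, $\operatorname{Var}Z\le\sum_t\mathbb EZ_t^2\le(\varepsilon^2/9)\,\mathbb EZ$, so $\|Z-1\|_2\le\varepsilon/3$.

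Next, $X-Y$ is the sum of the independent centred variables $\xi_t=X_t-Y_t-\mathbb E[X_t-Y_t]$. They satisfy $|\xi_t|\le2b$ and $\sum_t\mathbb E\xi_t^2\le\sum_t\mathbb E[X_t^2+Y_t^2]\le2b$. Expanding the fourth power gives
$$\mathbb E(X-Y)^4\le3\Big(\sum_t\mathbb E\xi_t^2\Big)^2+\sum_t\mathbb E\xi_t^4\le12b^2+8b^3\le(0.26\,\varepsilon)^4 .$$

Finally, $\Pr[Y_t>0]\ge\mathbb EY_t/\beta$, so $\Pr[Y=0]\le e^{-1/\beta}\le2\beta^2\le(0.03\,\varepsilon)^2$.

*The quotient.* Put $n=1/\beta\ge54$. For $y\ge n^{-2}$,
$$(0.6/y)^4\le1+e^{n(0.6-y)}. \tag{4}$$
This is clear for $y\ge0.6$. On $[n^{-2},0.6]$ the function $4\ln(0.6/y)-n(0.6-y)$ is convex. It vanishes at the right endpoint, and it is negative at the left endpoint because $8\ln n\le0.6n$. This proves (4).

By convexity, $e^{4z}\le1+5.04z$ on $[0,1/9]$ and $e^{-u}\le1-0.63u$ on $[0,1]$. For $s\in\{0,n\}$ we have $(e^{4Z_t}-1)(1-e^{-sY_t})\ge0$, and hence
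$$e^{4Z_t-sY_t}\le e^{4Z_t}+e^{-sY_t}-1\le1+5.04Z_t-0.63\,sY_t .$$
Take expectations, use $1+x\le e^x$ and multiply over $t$. This gives $\mathbb Ee^{4Z-sY}\le e^{5.04-0.63s}$. Since $Z\le e^{Z-1}$, and (4) applies to every nonzero value of $Y$,
$$\mathbb E(Z/Y)^4\le0.6^{-4}\,\mathbb E\big[e^{4Z-4}\big(1+e^{n(0.6-Y)}\big)\big]\le0.6^{-4}e^{1.04}\big(1+e^{-0.03n}\big)<27<2.3^4 .$$

The right-hand side of (3) is therefore at most $(1/3+0.26\cdot2.3+0.03)\,\varepsilon<\varepsilon$. ∎

### A.2 Optimality

*Proof of Theorem 5.1.* If $D=0$ or $d_{\max}\le1$, the paths are deterministic and the estimates are exact by (1). So assume that $L\ge3$ and $K\ge2$.

Fix a rule $\rho\in\mathcal R_\alpha$ and put
$$X=\frac{\hat c(\varphi_\rho)}{c(\varphi_\rho)},\qquad Y=\frac{\hat c(\psi_\rho)}{c(\psi_\rho)},\qquad Z=\frac{\hat R_\alpha}{R_\alpha}.$$
Each has mean one. Let $X_t,Y_t,Z_t$ be the contributions of the $t$-th path; these triples are independent. For $\varphi\in\{\varphi_\rho,\psi_\rho\}$, applying (F1), (A1) and (2) in turn gives
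$$T\mu\,c(\varphi)\ \ge\ Tq(\varphi)\ \ge\ \frac{T}{MH}\ \ge\ \frac{9LK^2}{\varepsilon^2}. \tag{5}$$

*Counts.* By (F1) and (F3), a path adds to $\hat c(\varphi)$ either nothing or an amount between $1/(T\mu)$ and $K/(T\mu)$. By (5), $X_t\le\varepsilon^2/(9LK)\le\varepsilon^2/54$. Likewise $Y_t\in\{0\}\cup[\beta/K,\beta]$, where
$$\beta=\frac{K}{T\mu\,c(\psi_\rho)}\le\frac{\varepsilon^2}{9LK}.$$
In particular $\beta\le1/K$, so $\beta/K\ge\beta^2$.

*Recall.* By (F2), the rule $\rho$ alone entails at least $c(\varphi_\rho)/K$ facts, so $R_\alpha\ge c(\varphi_\rho)\ln2/K$. By (F3), a path traverses at most $L$ ground patterns. Each has $w(\theta)\le\ln2$, since $1+m\le2^m$ for $m\ge1$. Therefore, by (F1) and (5),
$$Z_t\le\frac{LK\ln2}{T\mu\,R_\alpha}\le\frac{LK^2}{T\mu\,c(\varphi_\rho)}\le\frac{\varepsilon^2}{9}.$$

*Utility.* Let $u_\rho>0$ be the term of $\rho$ in $U(\mathcal R)$. The corresponding term of $\hat U(\mathcal R)$ is $\hat u_\rho=u_\rho XZ/Y$, so Lemma A.1 gives $\|\hat u_\rho-u_\rho\|_2\le\varepsilon u_\rho$. Summing over $\rho$ with Minkowski's inequality gives $\|\hat U(\mathcal R)-U(\mathcal R)\|_2\le\varepsilon U(\mathcal R)$.

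*Order of growth.* Each atom of a pattern has at most $2|\mathcal P|\le M$ choices of predicate and direction. The $j$-th binary atom leads to a new variable or to one of at most $j$ earlier ones. Hence $|\mathbf G_l|\le(D+1)!\,M^l$ and $H\le1+\ln\big((D+1)!\big)+(2D+1)\ln M$. Substituting in (2) gives the stated order. ∎

*Remark A.2 (Comparison with [1]).* The first-order conclusion reached in [1] does not need Lemma A.1. The bounds on $X_t,Y_t,Z_t$, together with $x^2\le bx$ on $[0,b]$, give at once
$$\|(X-1)-(Y-1)+(Z-1)\|_2\le2\varepsilon/\sqrt{54}+\varepsilon/3<\varepsilon .$$
The lemma serves only to pass from this linearised error to the true error.

## Appendix B. Sampling Model Details

The proof above, like that in [1], uses (F1) with $K=d_{\max}^D$ and assigns one head fact $f_\theta$ to each ground pattern. Both conventions can be relaxed.

**Several heads.** Suppose that a ground pattern can entail several facts, for example because two rules of $\mathcal R_\alpha$ share a rule pattern. We then count it once per choice of head. The recall step only needs the sum of $1/\lambda(\theta)$ along a path, with this multiplicity, to be at most $LK/\mu=L\,d_{\max}^D|V|$.

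This still holds. A rule pattern has $j\ge1$ binary atoms, and a path has at most two prefixes with exactly $j$ binary facts. Together, these prefixes offer at most $2j+1\le L$ positions for a head of the arity of $\alpha$. Since a path cannot reuse the fact it arrived by, each prefix has $1/\lambda\le|V|\,d_{\max}(d_{\max}-1)^{j-1}$. Finally, $\sum_{j=1}^D(d_{\max}-1)^{j-1}\le d_{\max}^{D-1}$ by the binomial theorem.

**Unordered patterns.** Suppose that ground patterns are regarded as sets of facts, so that $\lambda(\theta)$ pools up to $D+1$ starting nodes. Given the inequality $\lambda_{\max}/\lambda_{\min}\le d_{\max}^D$ used in [1], (F1) holds with $\mu=\lambda_{\max}$, and App. A applies unchanged.

Without that inequality, we still have $d_{\max}^{-D}\le|V|\lambda(\theta)\le D+1$. App. A and the preceding argument for several heads then apply with $\mu=(D+1)/|V|$ and $K=(D+1)d_{\max}^D$. This multiplies the right-hand side of (2) by $(D+1)^2$ and leaves the asymptotic statement unchanged.
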